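# Sharp Bounds on the Selected Model Size for Copula Divergence Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how small a model the CD-Screen procedure of Cheng, Li and Ke can guarantee. Suppose that all marginals are continuous and that the largest nonlinear correlation eigenvalue of the features is at most $\lambda$. We show that the maximal number of features whose quadratic Copula Divergence with one response is at least $\delta$ equals $(1+o(1))\lambda\delta^{-2}\log\log(1/\delta)$ as $\delta\to0$. The bound $O(\lambda\delta^{-2})$, familiar from correlation screening, is therefore false for this measure. For $\lambda=1$ our example has three-wise independent features, whereas four-wise independence restores the order $\delta^{-2}$. For features with a Gaussian copula we prove a product inequality, sharp for integer $\lambda$, that extends Schrott's bivariate bound to any number of features. Finally, let the squared signals be at least $c_1n^{-\kappa}$ with $0<\kappa<1/2$, and let $\log p\le n^\xi$ with $\xi<1-2\kappa$. The minimax model size for sure screening is then $(1+o(1))\lambda c_1^{-1}n^\kappa\log\log n$, provided $p$ is at least this large, and CD-Screen attains it.

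*Keywords:* Bessel inequality, limited independence, optimal transport, probit transformation

## 1 Introduction

Feature screening reduces a high-dimensional data set to a short list of candidates for later analysis. A useful guarantee has two parts: the list should contain every active feature, and it should be short. The first part alone is met by keeping everything.

For Sure Independence Screening (Fan and Lv, 2008) and its descendants, the second part rests on an eigenvalue argument. Weakly correlated features cannot all be strongly correlated with one response. At most $\lambda/\delta^2$ features have absolute correlation $\delta$ or more, where $\lambda$ is the largest eigenvalue of their correlation matrix. Bounds of this type were obtained by Fan and Song (2010) for generalized linear models, by Fan, Feng and Song (2011) for additive models, and by Liu, Lee and Zhao (2016) for kernel screening.

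Cheng, Li and Ke (2026), henceforth CLK, screen features by Copula Divergence. This is the Wasserstein distance from the joint law of the normal scores of a feature and the response to the standard Gaussian law on the plane. They prove sure screening under a minimum signal condition, and rank consistency under an additional gap between active and inactive features. Two questions remain. First, without the gap their results do not bound the size of the selected model. Second, it is unclear whether a bound of the classical form can hold, since a transport distance is not a norm of covariances.

For a single feature, the extremal problem has recently been solved. Answering a question of Mordant and Segers (2022) for scalar Gaussian marginals, Schrott (2026) proved a theorem whose bivariate case says that the squared quadratic Copula Divergence is at most $4-2\sqrt2$. Ansari (2026) treated uniform marginals. These results do not restrict how many features can have a large divergence at once.

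In this paper, we find the worst-case number of such features, including its leading constant. It exceeds the classical bound by the factor $\log\log(1/\delta)$. The example showing this can be taken three-wise independent, and no four-wise independent example exists. For features with a Gaussian copula we obtain a multi-feature version of Schrott's bivariate inequality. As a consequence, the sure screening theorem of CLK can be strengthened by a model size bound that no procedure can improve asymptotically.

Section 2 states the population results, and Section 3 applies them to CD-Screen. Section 4 discusses what remains open. Auxiliary lemmas and all proofs are in Appendices A and B.

## 2 Counting Features by Copula Divergence

### 2.1 The Eigenvalue Bound and Its Limitations

Let $Y$ be a response and $\mathbf X=(X_1,\dots,X_p)^{\mathsf T}$ a feature vector, all with continuous marginals. As in CLK, the active set $\mathcal A$ consists of the $j$ for which the conditional distribution of $Y$ given $\mathbf X$ functionally depends on $X_j$.

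Write $\gamma$, $\Phi$ and $\phi$ for the standard Gaussian law, distribution function and density, and put $\gamma_2=\gamma\otimes\gamma$. The normal scores are
$$S_j=\Phi^{-1}(F_{X_j}(X_j)),\qquad T=\Phi^{-1}(F_Y(Y)).$$
Let $\mu_j$ be the law of $(S_j,T)$. The Copula Divergence of order $r$ is $CD(X_j,Y;r)=\mathcal W_r(\mu_j,\gamma_2)$, where the Wasserstein distance $\mathcal W_r$ uses the $\ell_r$ norm. We write
$$D_j=CD(X_j,Y;2),\qquad N(\delta)=\#\{j:D_j\ge\delta\},\qquad L=\log\log(1/\delta).$$

Since features can be duplicated, any bound on $N(\delta)$ must involve their dependence. Let $\Lambda\ge1$ be the smallest constant such that
$$\operatorname{Var}\Big(\sum_jf_j(X_j)\Big)\le\Lambda\sum_j\operatorname{Var}f_j(X_j)$$
for all square integrable $f_j$. This is the largest nonlinear correlation eigenvalue. It equals $1$ for pairwise independent features. If the scores are pairwise jointly Gaussian with correlation matrix $\Sigma$, it equals $\lambda_{\max}(\Sigma)$ (Guo and Zhang, 2022, Corollary 1).

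Let $H$ be square integrable, and put $f_j=E(H\mid S_j)$ and $V=\sum_j\operatorname{Var}f_j$. Then $V=\operatorname{Cov}(H,\sum_jf_j)\le(\Lambda V\operatorname{Var}H)^{1/2}$. This gives the Bessel inequality behind the classical bounds:
$$\sum_j\operatorname{Var}E(H\mid S_j)\le\Lambda\operatorname{Var}H.\tag{1}$$

The following heuristic shows why (1) may not suffice here. Let $h_k$ be the orthonormal Hermite polynomials. Near independence, $D_j^2$ is approximately
$$\sum_{k,l\ge1}\frac{\{Eh_l(S_j)h_k(T)\}^2}{k+l}.$$
After summing over $j$, inequality (1) bounds the contribution of each $k$ by $\Lambda/(k+1)$, and this series diverges. The theorems below show how much of the divergence an actual distribution can realize.

### 2.2 The Exact Worst-Case Count

In this section, $C$ and $\delta_0$ are positive universal constants. Features are *$k$-wise independent* if any $k$ or fewer of them are mutually independent.

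**Theorem 2.1 (Lower bound).** *For every $\lambda\ge1$ and $0<\delta<\delta_0$, there is a law of $(\mathbf X,Y)$ with standard Gaussian marginals such that:*

*(a) the number of features satisfies $\lambda\delta^{-2}(L-CL^{1/2})\le p\le\lambda\delta^{-2}L$;*

*(b) every feature is active and has $D_j\ge\delta$;*

*(c) $\Lambda=\lambda$, and the features are three-wise independent if $\lambda=1$.*

**Theorem 2.2 (Upper bound).** *For every $p$, every law of $(\mathbf X,Y)$ with continuous marginals, and $0<\delta<\delta_0$,*
$$N(\delta)\le\Lambda\,\delta^{-2}(L+CL^{3/4}).$$

Together, Theorems 2.1 and 2.2 give
$$\sup\{N(\delta):\Lambda\le\lambda\}=(1+o(1))\,\frac{\lambda\log\log(1/\delta)}{\delta^2}\qquad(\delta\to0),$$
uniformly in $\lambda\ge1$. The supremum is over all dimensions and all laws.

The iterated logarithm comes from the divergence of $\int\Phi(1-\Phi)/\phi$. The same integral produces the rate $(\log\log n)/n$ for the squared quadratic Wasserstein error of a Gaussian sample on the line (Bobkov and Ledoux, 2019; Berthet and Fort, 2020). Our statements involve no sampling, and the upper bound must hold for every joint law.

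### 2.3 Removing the Iterated Logarithm

The next theorem shows that the extra factor needs three ingredients: the failure of four-wise independence, the quadratic cost, and the probit transformation.

**Theorem 2.3 (Bounds of classical order).**

*(a) If the features are four-wise independent, then $\sum_jD_j^2\le C$ for every response.*

*(b) For every law, $\sum_jCD(X_j,Y;1)^2\le C\Lambda$.*

*(c) Let $D_j^{\mathrm u}$ be the $\mathcal W_2$ distance from the law of $(F_{X_j}(X_j),F_Y(Y))$ to the uniform law on $[0,1]^2$. For every law, $\sum_j(D_j^{\mathrm u})^2\le\Lambda/6$.*

Part (a) gives $N(\delta)\le C\delta^{-2}$, and this order is attained. For independent standard Gaussian features and $Y=\rho\sum_jX_j$ with $\rho=p^{-1/2}$,
$$D_j^2=4-2\sqrt{1+\rho}-2\sqrt{1-\rho}\ge\frac1{2p}.$$
Thus the worst-case count for $k$-wise independent features is asymptotic to $\delta^{-2}L$ for $k=2,3$, and has order $\delta^{-2}$ for every $k\ge4$.

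When the scores of the features are jointly Gaussian, a sharp inequality is available. The response remains arbitrary.

**Theorem 2.4 (Product inequality).** *Suppose that $(S_1,\dots,S_p)\sim N(0,\Sigma)$, and put $\lambda=\lambda_{\max}(\Sigma)$. Then*
$$\prod_{j=1}^p\Big(1-\frac{D_j^2}4\Big)\ge2^{-\lambda/2}.\tag{2}$$
*Equality holds if and only if $\lambda$ is an integer, exactly $\lambda$ features satisfy $S_j=T$ a.s. or $S_j=-T$ a.s., and each other feature is independent of $Y$. Moreover,*
$$\sum_{j=1}^pD_j^2\le\Big(\frac{\pi^2}{16}+\log2\Big)\lambda<1.31\,\lambda.\tag{3}$$

For $p=1$, inequality (2) is Schrott's bound $D_1^2\le4-2\sqrt2$. His proof uses Gaussian isoperimetry. Ours constructs a coupling, and uses his theorem only to identify the equality cases.

For mutually independent features, (2) also shows that a nearly maximal feature leaves little for the others. If $D_1^2=4-2\sqrt2-\varepsilon$, then $\sum_{j\ge2}D_j^2\le\sqrt2\,\varepsilon$. By Theorem 2.1, joint Gaussianity in Theorem 2.4 cannot be weakened to Gaussianity of every triple, even with worse constants.

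## 3 Model Size for CD-Screen

### 3.1 Screening Setting

Given $n$ i.i.d. observations, replace each coordinate by $\Phi^{-1}(\text{rank}/(n+1))$. Let $\widehat D_j$ be the $\mathcal W_2$ distance from the empirical law of the transformed pairs $(X_j,Y)$ to $\gamma_2$. CD-Screen with $r=2$ selects
$$\widehat{\mathcal A}(t)=\{j:\widehat D_j\ge t\}.$$

**Condition 1.** Let $c_1>0$, $\kappa\in(0,1/2)$ and $\xi\in(0,1-2\kappa)$ be constants, and let $\lambda_n\ge1$.

(a) $\min_{j\in\mathcal A}D_j\ge\delta_n$, where $\delta_n^2=c_1n^{-\kappa}$.

(b) $\Lambda\le\lambda_n$.

(c) The dimension $p=p_n$ satisfies $\log p_n\le n^\xi$.

Condition 1(a) is the minimum signal condition of CLK for $r=2$, with a vanishing signal. No gap between active and inactive features is assumed. Let $\mathcal M_n$ be the class of laws with $p_n$ features that satisfy Condition 1.

### 3.2 Theoretical Properties of the Selected Set

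**Theorem 3.1 (Minimax model size).** *Put $t_n=(1-1/\log n)\delta_n$ and $m_n=\lambda_nc_1^{-1}n^\kappa\log\log n$. Fix $\varepsilon\in(0,1)$.*

*(a) Uniformly over $\mathcal M_n$,*
$$P\Big(\mathcal A\subseteq\widehat{\mathcal A}(t_n),\ \ |\widehat{\mathcal A}(t_n)|\le(1+\varepsilon)m_n\Big)\to1.$$

*(b) Suppose that $p_n\ge m_n$. For all large $n$, there is a law in $\mathcal M_n$ under which every selection rule $\widetilde{\mathcal A}$ satisfies*
$$P\Big(\mathcal A\subseteq\widetilde{\mathcal A},\ \ |\widetilde{\mathcal A}|\le(1-\varepsilon)m_n\Big)=0.$$

*(c) Over the laws in $\mathcal M_n$ whose features have a Gaussian copula, the size bound in (a) can be replaced by $1.31\lambda_nc_1^{-1}n^\kappa$. For four-wise independent features it can be replaced by $Cc_1^{-1}n^\kappa$.*

The obstruction in (b) is that about $m_n$ features can be active. For CD-Screen at this threshold, the extra factor also occurs with a single active feature. Add the feature $X_0=Y$ to the example of Theorem 2.1 with $\delta=\delta_n$ and $\lambda=\lambda_n$. Then $\Lambda\le\lambda_n+1$ by the Cauchy–Schwarz inequality, and only $X_0$ is active. Under Condition 1(c), the proof of (a) shows that CD-Screen retains all $(1-o(1))m_n$ inactive features with probability tending to one.

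## 4 Conclusion and Discussion

We have identified the best model size guarantee that can accompany sure screening by quadratic Copula Divergence under an eigenvalue condition. It exceeds the classical guarantee by an iterated logarithm. This factor is small in practice, but it shows that conditions on pairs or triples of features cannot give the classical bound once they admit independence. The divergence of order $r=1$, which CLK recommend as a default, has no such loss.

Several questions remain open. Theorem 2.4 places the best universal constant in (3) between $4-2\sqrt2\approx1.17$ and $1.31$, and we have not determined it. The second-order terms in Theorems 2.1 and 2.2 do not match. Finally, Theorem 3.1 concerns the exact transport statistic. It does not cover the quasi-Monte Carlo or sliced approximations used in the computations of CLK.

## Appendix A. Auxiliary Lemmas

The tools in this appendix are known or are direct consequences of known results. Throughout, $\|\cdot\|$ is the $L^2$ norm for $\gamma$ or $\gamma_2$.

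For a centered function $g=\sum\hat g_{kl}h_l(s)h_k(t)$ in $L^2(\gamma_2)$, define the vector field
$$v_g=\nabla\sum_{k+l\ge1}\frac{\hat g_{kl}}{k+l}\,h_l(s)h_k(t).$$
The relation $h_k'=\sqrt k\,h_{k-1}$ gives, for smooth compactly supported $\varphi$,
$$\|v_g\|^2=\sum\frac{\hat g_{kl}^2}{k+l},\qquad\|v_g\|^2+\|\nabla v_g\|^2=\|g\|^2,\qquad\int\nabla\varphi\cdot v_g\,d\gamma_2=\int\varphi g\,d\gamma_2.\tag{A.1}$$

**Lemma A.1** (cf. Peyre, 2018). *Let $\rho_0,\rho_1\in L^2(\gamma_2)$ be probability densities with $\rho_0>0$, and let $g=\rho_1-\rho_0$. Then $\mathcal W_2^2(\rho_0\gamma_2,\rho_1\gamma_2)$ is at most each of*
$$4\int\frac{|v_g|^2}{\rho_0}\,d\gamma_2\qquad\text{and}\qquad\int\frac{|v_g|^2}{\min(\rho_0,\rho_1)}\,d\gamma_2.$$

*Proof.* Let $\vartheta$ increase smoothly from $0$ to $1$ on $[0,1]$, and put $\rho_x=\rho_0+\vartheta(x)g$. By (A.1), the measures $\rho_x\gamma_2$ solve the continuity equation with velocity $\vartheta'v_g/\rho_x$. The Benamou–Brenier inequality (Ambrosio et al., 2008, Theorem 8.3.1) bounds the squared distance by $\int_0^1\int\vartheta'^2|v_g|^2\rho_x^{-1}d\gamma_2\,dx$. For the first bound, take $\vartheta=1-(1-x)^2$ and use $\rho_x\ge(1-x)^2\rho_0$. For the second, take $\vartheta=x$. ∎

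**Lemma A.2.** *Let $f$ be a bounded function on $\mathbb R^2$ with an $\eta$-Lipschitz gradient. For every probability measure $\mu$,*
$$(1+\eta)\mathcal W_2^2(\mu,\gamma_2)\ge2\int f\,d(\mu-\gamma_2)-\|\nabla f\|^2.$$

*Proof.* Taylor's formula gives $2f(x)-2f(z)\le|\nabla f(z)|^2+(1+\eta)|x-z|^2$. Integrate against an optimal coupling. ∎

**Lemma A.3.** *If $x>0$ and $\gamma_2(B)\le e^{-x}$, then $\int_B|v_g|^2d\gamma_2\le2\|g\|^2/x$.*

*Proof.* The variational formula for entropy gives
$$x\int_B|v_g|^2d\gamma_2\le\operatorname{Ent}_{\gamma_2}(|v_g|^2)+\|v_g\|^2\log\int e^{x\mathbf 1_B}d\gamma_2.$$
The last integral is at most $2$. The logarithmic Sobolev inequality (Gross, 1975) bounds the entropy by $2\|\nabla v_g\|^2$. Now use (A.1). ∎

Put $G=\phi\circ\Phi^{-1}$, with $G(0)=G(1)=0$, and let $\mathsf h$ denote differential entropy.

**Lemma A.4.** *Let $\nu$ be a law on $\mathbb R$ with a finite second moment and distribution function $F$. Put $q=F^{-1}\circ\Phi$, and let $Z\sim\gamma$.*

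*(a) $E\{Zq(Z)\}=\int G(F(t))\,dt$.*

*(b) If $\nu$ has a density with finite entropy, then $E\{Zq(Z)\}\ge\exp\{\mathsf h(\nu)-\mathsf h(\gamma)\}$.*

*Proof.* For (a), integrate $E[Z\mathbf 1\{q(Z)>t\}]=G(F(t))$ over $t$, as in Schrott (2026, Proposition 4.2). Part (b) follows the calculation of Talagrand (1996). If $f$ is the density of $\nu$, then $f(q)q'=\phi$ almost everywhere. Since $q$ is increasing,
$$E\{Zq(Z)\}=\int\phi\,dq\ge Eq'(Z)\ge e^{E\log q'(Z)}=e^{\mathsf h(\nu)-\mathsf h(\gamma)}.\qquad∎$$

**Lemma A.5** (Otto and Villani, 2000; Ambrosio et al., 2008, Chapter 11). *Let $V$ have a finite second moment, and let $Z\sim\gamma$ be independent of $V$. Let $\nu_\theta$ be the law of $V\cos\theta+Z\sin\theta$. Write $J(\nu)=\int\{(\log\frac{d\nu}{d\gamma})'\}^2d\nu$ for the relative Fisher information. For $0\le\theta<\theta'<\pi/2$,*
$$\mathrm{KL}(\nu_{\theta'}\|\gamma)=\int_{\theta'}^{\pi/2}J(\nu_x)\tan x\,dx,\qquad\mathcal W_2(\nu_\theta,\nu_{\theta'})\le\int_\theta^{\theta'}J(\nu_x)^{1/2}\tan x\,dx.$$

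These are the entropy dissipation and speed formulas for the Ornstein–Uhlenbeck flow, written at time $-\log\cos\theta$.

**Lemma A.6.** *Let $\mathbf S\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with largest eigenvalue $\lambda$. If the mutual information $I(\mathbf S;V)$ is finite, then $\sum_jI(S_j;V)\le\lambda I(\mathbf S;V)$.*

*Proof.* Theorem 1(i) of Chen, Dafnis and Paouris (2015) gives $E\prod_jf_j(S_j)\le\prod_j\{Ef_j(S_j)^\lambda\}^{1/\lambda}$ for $f_j\ge0$. We dualize as in Carlen and Cordero-Erausquin (2009). Let $\nu$ have finite relative entropy with respect to $N(0,\Sigma)$, and let its marginals be $\nu_j=r_j\gamma$. Then $E\prod_jr_j(S_j)^{1/\lambda}\le1$. The variational formula for relative entropy gives $\mathrm{KL}(\nu\|N(0,\Sigma))\ge\lambda^{-1}\sum_j\mathrm{KL}(\nu_j\|\gamma)$. Apply this to the law of $\mathbf S$ given $V$, and average. ∎

**Lemma A.7** (CLK, Theorem 2.3 and its proof). *For $\kappa'\in(0,1/4)$ and $\beta\in(0,1)$, there are positive constants $c,C',n_0$, not depending on the law, such that for $n\ge n_0$,*
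$$P(|\widehat D_j-D_j|\ge n^{-\kappa'})\le C'\exp\Big(-\frac{cn^{1-4\kappa'}}{\log^2n}\Big)+C'\exp\big(-cn^{\beta(1-2\kappa')}\big).$$

## Appendix B. Proofs of the Main Results

The universal constant $C$ may change from line to line. In B.1 and B.2 we write $\ell=\log(1/\delta)$, so that $L=\log\ell$, and we take $\delta_0$ sufficiently small.

### B.1 Proof of Theorem 2.1

We attach a large group of features to each member of an orthonormal family of functions of the response. A shared signal makes the features in a group positively correlated. We cancel this correlation with balanced random signs, and cancel third moments with a rare multiplier. Limited independence is known to permit highly non-Gaussian sums (Janson, 1988), and the construction exploits this freedom.

**Step 1: functions of the response.** Put $R=\lfloor\sqrt\ell/10\rfloor$, so that $2\log R\ge L-C$. Divide $(-R,R]$ into $2R^2$ intervals of length $1/R$. Let $\mathcal V\subset L^2(\gamma)$ consist of the centered functions that are constant on each interval and vanish outside $(-R,R]$. Its dimension is $K=2R^2-1\le\ell$.

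For $\psi\in\mathcal V$, let $\Psi(t)=\int_t^\infty\psi\,d\gamma$. This function vanishes outside $[-R,R]$. Define $u=u_\psi$ by $u'=\Psi/\phi$ and $\int u\,d\gamma=0$. Integration by parts gives
$$\langle u,\psi\rangle=\|u'\|^2,\qquad\langle\psi,h_k\rangle=\langle u',h_k'\rangle=k\langle u,h_k\rangle.\tag{B.1}$$
If $\|\psi\|=1$, then $|\psi|^2\le R/\phi(R)$, $|u'|\le1/\phi(R)$ and $|u|\le2R/\phi(R)$. Also $u''=tu'-\psi$ almost everywhere. Hence
$$|\psi|,\ |u|,\ |u'|,\ |u''|\le e^{R^2}\le\delta^{-1/100}.\tag{B.2}$$

Let $\psi_1,\dots,\psi_K$ be any orthonormal basis of $\mathcal V$, with associated functions $\Psi_i$ and $u_i$. We claim that
$$\sum_i\|u_i\|^2\le\frac{\pi^2}6,\qquad\sum_i\|u_i'\|^2\ge L-C.\tag{B.3}$$
By (B.1), the first sum equals $\sum_{k\ge1}k^{-2}\sum_i\langle\psi_i,h_k\rangle^2$, and each inner sum is at most one.

For the second, fix $t\in[1,R]$. Let $t'$ be the first grid point at or above $t$, and put $a=\gamma((t',R])$. Mills' inequalities give
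$$\phi(t)\,(t^{-1}-t^{-3}-2/R)\le a\le\phi(t).$$
The sum $\sum_i\Psi_i(t)^2$ is the squared norm of the projection of $\mathbf 1_{(t,\infty)}$ onto $\mathcal V$. The function
$$\mathbf 1_{(t',R]}-\frac{a}{\gamma((-R,0])}\mathbf 1_{(-R,0]}\in\mathcal V$$
has inner product $a$ with $\mathbf 1_{(t,\infty)}$, and its squared norm is at most $a(1+4a)$. Thus $\sum_i\Psi_i(t)^2\ge a-4a^2$, and
$$\int_1^R\frac{\sum_i\Psi_i(t)^2}{\phi(t)}\,dt\ge\int_1^R\Big(\frac1t-\frac1{t^3}-\frac2R-4\phi(t)\Big)dt\ge\log R-C.$$
By symmetry, $[-R,-1]$ contributes the same amount. This proves (B.3).

**Step 2: choice of the basis.** Let $\chi(s)=\tanh(L^{1/2}s)$. Then
$$\beta_0:=\int(2|\chi|-\chi^2)\,d\gamma\ge1-CL^{-1/2},\qquad\beta_1:=\|\chi'\|^2\le CL^{1/2}.$$
Consider the quadratic form $Q(\psi)=\beta_0\|u_\psi'\|^2-\beta_1\|u_\psi\|^2$ on $\mathcal V$. By (B.3), $\operatorname{tr}Q\ge L-CL^{1/2}$.

By the intermediate value theorem, some unit vector satisfies $Q(\psi)=\operatorname{tr}Q/K$. Repeating this argument on its orthogonal complement gives an orthonormal basis with
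$$Q(\psi_i)=\frac{\operatorname{tr}Q}K\ge\frac{L-CL^{1/2}}K,\qquad i=1,\dots,K.\tag{B.4}$$
We use this basis from now on.

**Step 3: the features.** Let $M\ge\lambda/\delta$ be even. Take the following mutually independent variables:

- a response $Y=T\sim\gamma$;
- vectors $\zeta_1,\dots,\zeta_K$, each uniform on the elements of $\{-1,1\}^M$ with coordinate sum zero;
- a multiplier $U$, equal to $-L$ with probability $1/(1+L^3)$ and to $1$ otherwise.

Direct calculation gives
$$EU^3=0,\qquad0<EU\le1\le EU^2,\qquad(EU)^2/EU^2\ge1-C/L.$$
For $i\le K$ and $k\le M$, set
$$m_{ik}=(1-1/L)\,\zeta_{ik}+\sigma U\psi_i(T),\qquad\sigma^2=\frac{\lambda-1+(1-1/L)^2}{(M-1)EU^2}\le2\delta,$$
with $\sigma>0$. By (B.2), $|m_{ik}|<1$. Given the preceding variables, draw independent signs $e_{ik}\in\{-1,1\}$ with means $m_{ik}$. Finally, let $X_{ik}=e_{ik}|Z_{ik}|$, where the $Z_{ik}$ are new independent standard Gaussians. There are $p=KM$ features.

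For distinct indices, $E\prod e_{ik}=E\prod m_{ik}$. The array $(m_{ik})$ is a sum of two independent centered arrays, so its mixed moments of order at most three are the sums of theirs. We compute them in turn.

- First moments vanish. In particular, $X_{ik}\sim\gamma$.
- Second moments across groups vanish, since the $\zeta_i$ are independent and the $\psi_i$ are orthogonal. For two distinct features in one group, the second moment is
$$-\frac{(1-1/L)^2}{M-1}+\sigma^2EU^2=\frac{\lambda-1}{M-1}.$$
- Third moments vanish, since the array $\zeta$ is symmetric and $EU^3=0$.

If $\lambda=1$, the signs are therefore three-wise independent, and so are the features.

In general, the covariance matrix of the signs has largest eigenvalue $\lambda$. Any centered function of $X_{ik}$ is a multiple of $e_{ik}$ plus a remainder that is centered given $e_{ik}$. Given all the signs, these remainders are independent and centered. They are thus uncorrelated with each other and with the signs, and $\Lambda=\lambda$. This proves (c).

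**Step 4: the divergences.** With respect to $\gamma_2$, the law $\mu_{ik}$ of $(X_{ik},T)$ has density $1+b\operatorname{sgn}(s)\psi_i(t)$, where $b=\sigma EU$. We have
$$(1-C/L)\,\lambda/M\le b^2\le2\delta.$$
Let $f(s,t)=b\chi(s)u_i(t)$. By (B.2), the Lipschitz constant of $\nabla f$ is at most $CbL\delta^{-1/100}\le1/L$. By (B.1),
$$\int f\,d(\mu_{ik}-\gamma_2)=b^2\|u_i'\|^2\int|\chi|\,d\gamma,\qquad\|\nabla f\|^2=b^2\big(\|\chi\|^2\|u_i'\|^2+\beta_1\|u_i\|^2\big).$$
Lemma A.2 and (B.4) now give
$$D_{ik}^2\ge\frac{b^2Q(\psi_i)}{1+1/L}\ge\frac{\lambda(L-C_0L^{1/2})}{KM},$$
where $C_0>0$ does not depend on $M$, $\lambda$ or $\delta$.

Choose $M$ as the largest even integer with $KM\le\lambda\delta^{-2}(L-C_0L^{1/2})$. Since $K\le\ell$, this choice satisfies $M\ge\lambda/\delta$. Every $D_{ik}$ is at least $\delta$. Rounding costs at most $2K$ features, so (a) holds.

**Step 5: every feature is active.** The law of $Y$ given $\mathbf X$ is a function of the sign array $e$. Every sign pattern has positive probability given $T=t$.

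Suppose that this function does not depend on $e_{ik}$. The model is invariant under permutations within a group, so the function then depends on no coordinate of the group $e_i$. Thus $T$ and $e_i$ are conditionally independent given the other groups $e_{-i}$. Equivalently, the law of $e_i$ given $(e_{-i},T=t)$ is the same for almost all $t$.

For $t>R$, all the functions $\psi_1,\dots,\psi_K$ vanish and the groups are conditionally independent. This common law therefore does not depend on $e_{-i}$ either. Hence $e_i$ is independent of $T$, which contradicts $D_{ik}>0$. This proves (b). ∎

### B.2 Proof of Theorem 2.2

We truncate and smooth the response, and then linearize the transport cost. Smoothing before linearizing follows Ambrosio, Stra and Trevisan (2019). Here the smoothed densities need not be uniformly close to one, and Lemma A.3 controls the sets where they are small.

**Step 1: truncation.** Put $R^2=10\ell$ and $A=\{t:|t|>R\}$. Let $\widetilde T=T$ if $T\notin A$. Otherwise let $\widetilde T$ be an independent draw from $\gamma(\cdot\mid A)$. Then $\widetilde T\sim\gamma$ and
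$$E(T-\widetilde T)^2\le4E(T^2;\,T\in A)\le\delta^4.$$
The law $\widetilde\mu_j$ of $(S_j,\widetilde T)$ therefore satisfies
$$\mathcal W_2(\widetilde\mu_j,\gamma_2)\ge D_j-\delta^2.\tag{B.5}$$

For $k,l\ge1$, put $c_{jkl}=Eh_l(S_j)h_k(\widetilde T)$ and $w_k=\sum_{j,l}c_{jkl}^2$. Apply (1) to $H=E\{h_k(\widetilde T)\mid T\}$. Since $\widetilde T$ is independent of the features given $T$, this yields
$$w_k\le\Lambda\Big\{\int_{-R}^Rh_k^2\,d\gamma+\frac{\langle h_k,\mathbf 1_A\rangle^2}{\gamma(A)}\Big\}\le\Lambda.$$
The second terms in the braces sum over $k$ to at most one. For the first terms, Mehler's formula states that
$$\sum_{k\ge0}z^kh_k(t)^2=(1-z^2)^{-1/2}e^{zt^2/(1+z)},\qquad0<z<1.$$
Taking $z=1-1/(2m)$ gives $\phi(t)\sum_{k\le m}h_k(t)^2\le2\sqrt m$ for $m\ge1$. Hence $\sum_{k\le m}w_k\le C\Lambda\sqrt{\ell m}$.

Summing over the blocks $2^i\ell<k\le2^{i+1}\ell$ gives $\sum_{k>\ell}w_k/k\le C\Lambda$. Combining this with $w_k\le\Lambda$, we obtain
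$$\sum_k\frac{w_k}k\le\Lambda(L+C),\qquad\sum_k\frac{w_k}k(1-e^{-k/\ell})^2\le C\Lambda,\qquad\sum_kw_ke^{-2k/\ell}\le\Lambda\ell.\tag{B.6}$$

**Step 2: smoothing.** Let $Z\sim\gamma$ be independent of all other variables. For $\tau>0$, the pair $(S_j,\,e^{-\tau}\widetilde T+\sqrt{1-e^{-2\tau}}Z)$ has $\gamma_2$-density $1+g_j^\tau$, where
$$g_j^\tau(s,t)=\sum_{k,l\ge1}e^{-k\tau}c_{jkl}h_l(s)h_k(t).$$
This density is in $L^2(\gamma_2)$, because it is a conditional expectation of the square integrable Mehler kernel.

Put $g_j=g_j^{1/\ell}$ and $\eta=L^{-1/2}$. Let $\nu_j$ have density $1+(1-\eta)g_j$, which is at least $\eta$. Apply the first bound of Lemma A.1 to $\nu_j$ and $(1+g_j^\tau)\gamma_2$ with $\tau<1/\ell$, and let $\tau\downarrow0$. By (A.1),
$$\mathcal W_2^2(\widetilde\mu_j,\nu_j)\le\frac8\eta\sum_{k,l}\frac{c_{jkl}^2}k\big\{(1-e^{-k/\ell})^2+\eta^2\big\}.$$
It follows from (B.6) that
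$$\sum_j\mathcal W_2^2(\widetilde\mu_j,\nu_j)\le C\Lambda L^{1/2}.\tag{B.7}$$

**Step 3: linearization.** By (B.6), $\sum_j\|g_j\|^2\le\Lambda\ell$. The set $\mathcal J=\{j:\|g_j\|^2\le\delta\}$ therefore omits at most $\Lambda\ell/\delta$ indices.

Fix $j\in\mathcal J$, and let $B_j=\{g_j<-\eta\}$. Chebyshev's inequality gives $\gamma_2(B_j)\le\delta L\le e^{-\ell/2}$. The density of $\nu_j$ is at least $1-\eta$ outside $B_j$, and at least $\eta$ on $B_j$. The second bound of Lemma A.1, followed by Lemma A.3, gives
$$\mathcal W_2^2(\nu_j,\gamma_2)\le\|v_{g_j}\|^2+\frac1\eta\int_{B_j}|v_{g_j}|^2d\gamma_2\le\sum_{k,l}\frac{c_{jkl}^2}k+\frac{4\|g_j\|^2}{\eta\ell}.$$
Thus $\sum_{j\in\mathcal J}\mathcal W_2^2(\nu_j,\gamma_2)\le\Lambda(L+CL^{1/2})$. By (B.7) and Minkowski's inequality,
$$\sum_{j\in\mathcal J}\mathcal W_2^2(\widetilde\mu_j,\gamma_2)\le\Lambda(L+CL^{3/4}).$$
Finally, (B.5) yields
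$$N(\delta)\le\frac{\Lambda\ell}\delta+\frac{\Lambda(L+CL^{3/4})}{(\delta-\delta^2)^2},$$
which proves the theorem after enlarging $C$. ∎

### B.3 Proof of Theorem 2.3

In each part we keep the feature fixed and transport the conditional law of the response. Write $F_j(t)=P(T\le t\mid S_j)$.

**Part (a).** We first adapt the moment proof of the level-one inequality (see O'Donnell, 2014). Let $A$ be an event of probability $a\in(0,1/2]$, and put $f_j=P(A\mid S_j)/a-1$. We claim that
$$V:=\sum_jE\min(f_j^2,|f_j|)\le3a^{-1/2}.\tag{B.8}$$
Let $g_j=\min(f_j,1)\in[-1,1]$ and $H=\sum_j(g_j-Eg_j)$. Since $f_j\ge-1$ and $Ef_j=0$,
$$E(H\mid A)=\sum_jEf_jg_j=V,\qquad\sum_j\operatorname{Var}g_j\le V.$$
Four-wise independence gives $EH^4\le3V^2+4V$, and Jensen's inequality gives $EH^4\ge aV^4$. So either $V\le1$ or $aV^2\le7$. This proves (B.8).

Next, Lemma A.4(a) and $\int G(\Phi(t))\,dt=1$ give
$$D_j^2\le2\int\{G(\Phi(t))-EG(F_j(t))\}\,dt.\tag{B.9}$$
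Fix $t$. Take $A=\{T>t\}$ if $t>0$, and $A=\{T\le t\}$ otherwise, so that $a=\Phi(-|t|)$. Define
$$\Delta(x)=G(a)+G'(a)(x-a)-G(x).$$
Since $G(x)=G(1-x)$, the integrand in (B.9) equals $E\Delta(a(1+f_j))$.

We have $G''=-1/G$, and concavity gives $G(y)\ge y(1-y)/2$. Therefore
$$\Delta(x)\le2\int_a^x\frac{x-y}{y(1-y)}\,dy\le\frac{4(x-a)^2}a.$$
The last step bounds the binary Kullback–Leibler divergence by the chi-square divergence. Also $G'(a)=|t|$, and Mills' inequality gives $G(a)\le(1+|t|)a$. Hence $\Delta(x)\le(1+2|t|)(x-a)$ for $x\ge2a$. Together, these bounds give
$$\Delta(a(1+f_j))\le4(1+|t|)\,a\min(f_j^2,|f_j|).$$
By (B.8) and (B.9),
$$\sum_jD_j^2\le24\int(1+|t|)\,\Phi(-|t|)^{1/2}dt<\infty.$$

**Part (b).** We have $CD(X_j,Y;1)\le\int E|F_j(t)-\Phi(t)|\,dt\le\int\{\operatorname{Var}F_j(t)\}^{1/2}dt$. Minkowski's inequality and (1) give
$$\Big(\sum_jCD(X_j,Y;1)^2\Big)^{1/2}\le\Lambda^{1/2}\int\{\Phi(t)(1-\Phi(t))\}^{1/2}dt<\infty.$$

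**Part (c).** For a distribution function $F$ on $[0,1]$,
$$\int_0^1(F^{-1}(u)-u)^2du=\int_0^1(F(t)-t)^2dt.$$
Indeed, both sides equal the integral of $2|t-u|$ over the region between the graph of $F$ and the diagonal. Apply this to the law of $F_Y(Y)$ given $X_j$. By (1), $\sum_j(D_j^{\mathrm u})^2\le\Lambda\int_0^1t(1-t)\,dt=\Lambda/6$. ∎

### B.4 Proof of Theorem 2.4

We move the response part of the way along the Ornstein–Uhlenbeck flow, and then remove the remaining dependence by moving the feature. Both costs are controlled by mutual information.

**Step 1: information bounds.** Let $T_\theta=T\cos\theta+Z\sin\theta$, with $Z\sim\gamma$ independent of all other variables. Let $\nu_{j,\theta}$ be the conditional law of $T_\theta$ given $S_j$. For $0<\theta<\pi/2$, put
$$H_j(\theta)=I(S_j;T_\theta),\qquad y_j(\theta)=\tan^2\theta\;EJ(\nu_{j,\theta}).$$
Convexity of Fisher information gives $EJ(\nu_{j,\theta})\le EJ(N(T\cos\theta,\sin^2\theta))=\cot^2\theta$. Thus $0\le y_j\le1$.

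Lemma A.5 gives $H_j(\theta)=\int_\theta^{\pi/2}y_j(x)\cot x\,dx$. By Lemma A.6 and data processing,
$$\sum_jH_j(\theta)\le\lambda I(T;T_\theta)=-\lambda\log\sin\theta=\lambda\int_\theta^{\pi/2}\cot x\,dx.\tag{B.10}$$

Let $a_j=\int_0^{\pi/4}y_j$ and $b_j=H_j(\pi/4)$. Their values when $y_j\equiv1$ are $a_*=\pi/4$ and $b_*=\frac12\log2$. By Fubini's theorem,
$$a_j+b_j=\int_0^{\pi/4}H_j(\theta)\sec^2\theta\,d\theta.$$
Hence (B.10) implies $\sum_j(a_j+b_j)\le\lambda(a_*+b_*)$ and $\sum_jb_j\le\lambda b_*$. Consequently,
$$\sum_j(\alpha a_j+\beta b_j)\le\lambda(\alpha a_*+\beta b_*)\qquad\text{whenever }0\le\alpha\le\beta.\tag{B.11}$$

**Step 2: the coupling.** Fix $j$. Let $U$ be uniform on $(0,1)$ and independent of $S_j$, and let $V_\theta$ be the $U$-quantile of $\nu_{j,\theta}$. Then $(S_j,V_\theta)$ has the law of $(S_j,T_\theta)$. In particular, $EV_\theta^2=1$.

Quantile couplings are optimal on the line. By Lemma A.5 and Minkowski's inequality,
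$$\{E(V_\theta-V_{\theta'})^2\}^{1/2}\le\int_\theta^{\theta'}\sqrt{y_j(x)}\,dx.$$
So $(V_\theta)_{0\le\theta\le\pi/4}$ is a curve on the unit sphere of $L^2$, with length at most $\omega_j=\int_0^{\pi/4}\sqrt{y_j}$. The angle between its endpoints is at most its length. Together with $y_j\le1$ and the Cauchy–Schwarz inequality, this gives
$$E(V_0V_{\pi/4})\ge\cos\omega_j,\qquad\omega_j\le a_*,\qquad\omega_j^2\le a_*a_j.$$

Put $Z_2=V_{\pi/4}$. Since $I(S_j;Z_2)=b_j<\infty$, the conditional law of $S_j$ given $Z_2$ almost surely has a density, and its mean entropy is $\mathsf h(\gamma)-b_j$. Let $Z_1$ be the normal score of $S_j$ under this conditional law. Then $(Z_1,Z_2)\sim\gamma_2$. Lemma A.4(b) and Jensen's inequality give $E(S_jZ_1)\ge e^{-b_j}$. Coupling $(S_j,V_0)$ with $(Z_1,Z_2)$, we obtain
$$D_j^2\le4-2\cos\omega_j-2e^{-b_j}.\tag{B.12}$$

**Step 3: summation.** The function $x^{-2}\log(1/\cos x)$ is strictly increasing on $(0,\pi/2)$, and $\log(1/\cos a_*)=b_*$. By (B.12) and the arithmetic–geometric mean inequality,
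$$-2\log\Big(1-\frac{D_j^2}4\Big)\le\log\frac1{\cos\omega_j}+b_j\le\frac{b_*\omega_j^2}{a_*^2}+b_j\le\frac{b_*}{a_*}a_j+b_j.\tag{B.13}$$
Since $b_*<a_*$, (B.11) bounds the sum over $j$ by $2\lambda b_*=\lambda\log2$. This is (2).

Inequality (B.12) also gives $D_j^2\le\omega_j^2+2b_j\le a_*a_j+2b_j$. Another application of (B.11) proves (3).

Equality in (2) forces equality in (B.12) and throughout (B.13) for every $j$. Then $\omega_j\in\{0,\pi/4\}$ and $1-D_j^2/4=\cos\omega_j$. So each $D_j^2$ is $0$ or $4-2\sqrt2$, and the second value occurs exactly $\lambda$ times. By Schrott (2026, Theorem 1.2), $D_j^2=4-2\sqrt2$ if and only if $S_j=T$ a.s. or $S_j=-T$ a.s. The converse follows by substitution. ∎

### B.5 Proof of Theorem 3.1

Choose $\kappa'$ with $\kappa/2<\kappa'<(1-\xi)/4$, and choose $\beta<1$ with $\beta(1-2\kappa')>\xi$. By Lemma A.7 and a union bound,
$$\max_j|\widehat D_j-D_j|\le n^{-\kappa'}\le\delta_n/\log n$$
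with probability tending to one, uniformly over all laws with $p_n$ features. On this event,
$$\{j:D_j\ge\delta_n\}\subseteq\widehat{\mathcal A}(t_n)\subseteq\{j:D_j\ge(1-2/\log n)\delta_n\}.$$
The first set contains $\mathcal A$ by Condition 1(a). Since $\log\log(1/\delta_n)=\log\log n+O(1)$, part (a) follows by applying Theorem 2.2 to the last set. Part (c) follows in the same way from (3) and Theorem 2.3(a).

For (b), take the law of Theorem 2.1 with $\delta=\delta_n$ and $\lambda=\lambda_n$. For large $n$ it has more than $(1-\varepsilon)m_n$ and at most $m_n$ features, all of them active. Add independent Gaussian features until there are $p_n$. This changes neither $\Lambda$ nor $\mathcal A$, so the resulting law lies in $\mathcal M_n$. Every set containing $\mathcal A$ has more than $(1-\varepsilon)m_n$ elements. ∎
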